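# Pandora's Rule for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization searches for the maximum of a random function whose evaluations are costly. The Pandora's Box Gittins index (PBGI) policy treats every point as a box and applies Weitzman's rule to the posterior marginals. It is optimal for independent values and performs well in experiments, but to our knowledge no convergence rate is known for it under a correlated prior. We determine its rate for noiseless Matérn priors of smoothness $\nu\ne2$ in dimension $d$. PBGI reaches expected simple regret $\varepsilon$ with $O(\log^a(1/\varepsilon))$ expected evaluations, where $a=1+d/(2\nu)$ for $\nu<2$ and $a=d/(2\nu)$ for $\nu>2$. We prove matching lower bounds for all policies, so PBGI spends within a constant factor of the Bayes-optimal policy. The main tool is a two-sided Cameron–Martin inequality, which shows that only a bounded number of regions are near-optimal at each scale, in every moment.

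## 1 Introduction

In Bayesian optimization, a decision-maker holds a Gaussian process prior on an unknown function. She pays to evaluate it at points of her choice, and eventually stops and keeps the best value seen. She wants this value to be close to the maximum and the total payment to be small. Two examples show the trade-off.

- A practitioner tunes a learning algorithm on rented hardware. Every configuration requires a training run, and larger models cost more to train.
- An engineer selects a design with a deterministic simulator. Similar designs perform similarly, so each simulation is informative about designs that were never tried.

The optimal policy solves a dynamic program over posteriors and is generally out of computational reach. There is one classical exception. If the values at different points are independent, the problem is Pandora's Box, and one index per point determines the optimal policy [Weitzman, 1979]. Xie et al. [2024] proposed using these indices for correlated priors too, recomputing them after each observation. They found the resulting PBGI policy competitive with established acquisition functions.

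**Correlation.** Weitzman's proof requires that opening one box leaves the others unchanged. A Gaussian process violates this everywhere, and the index gives no credit for what an evaluation reveals about other points. *How much does Pandora's rule lose by ignoring correlation?* The answer depends on the prior.

1. **Independent values.** The rule is exactly optimal, also under a constraint on expected spending [Weitzman, 1979; Xie et al., 2024].
2. **Arbitrary Gaussian priors.** The rule does at least as well as stopping after the first evaluation [Xie et al., 2025]. This bound does not tend to zero as evaluations become cheap.
3. **Matérn priors.** These are the usual choice in practice and the subject of this paper. We know of no earlier determination of their optimal trade-off between expected cost and expected regret.

### 1.1 Our Contribution

We find this trade-off and show that PBGI attains it.

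**Main Theorem (Informal).** *For a Matérn prior on $[0,1]^d$ with $\nu\neq2$, the least expected number of evaluations needed for expected simple regret $\varepsilon$ is*
$$\Theta\big(\log^{1+d/(2\nu)}(1/\varepsilon)\big)\ \text{ if }\nu<2,\qquad \Theta\big(\log^{d/(2\nu)}(1/\varepsilon)\big)\ \text{ if }\nu>2 .$$
*PBGI, with Weitzman's stopping rule, achieves both rates.*

The upper bounds hold uniformly over continuous prior means and compact subsets of the cube. For $\nu>2$, which includes the Matérn-$5/2$ kernel, the asymptotic approximation factor is also independent of the cost function. At $\nu=2$ our bounds differ by one logarithm.

The main difficulty is that the index is not a uniform upper confidence bound. It controls the expected excess of the function at each single point, and a union bound over a fine grid loses a power of $\varepsilon$. We show that when the largest index is far too low, the posterior must contain many competing regions. The function itself then probably has many near-optimal regions, which we prove to be very unlikely. This gives optimism with constant posterior probability after every history. A determinant argument then charges the evaluations to near-optimal regions, without losing a logarithm.

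### 1.2 Related Work

PBGI is due to Xie et al. [2024], and its stopping rule is studied by Xie et al. [2025]. Astudillo et al. [2021] show that expected improvement, with or without division by cost, can be arbitrarily suboptimal. For correlated boxes, Chawla et al. [2020] and Gergatsouli and Tzamos [2023] approximate the best policy with a fixed inspection order. Our benchmark is fully adaptive. Atsidakou et al. [2022] analyze an inexact reservation value through the *approximate cost* for which it would be exact. We use their device to state the only two properties of the index that our proof needs.

For noiseless optimization under a prior, Grünewälder et al. [2010] obtain expected regret that decays polynomially in the number of evaluations. De Freitas et al. [2012] obtain nearly exponential convergence for a branch-and-bound method with smooth kernels. Their result holds at fixed confidence, with constants that depend on the sample path, so it does not give a rate for the expected regret. Closest to our upper bound, Grill et al. [2018] optimize Brownian motion with $O(\log^2(1/\varepsilon))$ expected evaluations by counting near-optimal grid points. Their exponent corresponds to $d=1$, $\nu=1/2$. A weaker lower bound for Brownian motion is due to Calvin [2007]. In the worst case over a Matérn RKHS ball, the optimal rate is polynomial [Bull, 2011].

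Several of our tools have precedents. Counting near-optimal cells is standard in optimistic optimization [Munos, 2011]. Molchan [1999] relates small maxima of fractional Brownian motion to the location of the maximizer. Optimism with constant probability appears in the analysis of Thompson sampling [Agrawal and Goyal, 2013]. Our determinant bound is a multiscale form of the information-gain argument of Srinivas et al. [2010]. Our lower bounds hide bumps in unexplored cells, and the integral in Theorem 4.4 parallels the complexity of certified Lipschitz optimization [Bachoc et al., 2021].

## 2 Problem Definition and Notation

We recall the independent case first and then introduce the correlated problem.

### 2.1 Independent Boxes

There are finitely many boxes. Box $i$ has an opening cost $c_i>0$ and an independent integrable value $v_i$ of known distribution. At least one box must be opened, and the payoff is the largest value found minus the costs paid. The *reservation value* of box $i$ is the solution $g$ of $\mathbb E(v_i-g)_+=c_i$.

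**Theorem 2.1** (Weitzman [1979]). *It is optimal to open boxes in decreasing order of reservation value, stopping once the best value found is at least every remaining reservation value.*

### 2.2 Cost-Aware Bayesian Optimization

Let $\mathcal X\subseteq[0,1]^d$ be compact and nonempty, and let $c:\mathcal X\to[1/\kappa,1]$ be a continuous cost function.

**Assumption 2.2** (Matérn-type prior). *The objective is $f=m+Z$, where $m:\mathcal X\to\mathbb R$ is continuous and $Z$ is a continuous centered Gaussian field on $\mathbb R^d$. Its covariance is $\int e^{i\langle\xi,x-y\rangle}S(\xi)\,d\xi$, where for some $\nu>0$ and $K\ge1$,*
$$K^{-1}\le(1+|\xi|^2)^{\nu+d/2}S(\xi)\le K .$$

This covers all Matérn kernels, with any length scales. A policy knows the prior and may be randomized. At step $t$ it chooses $x_t\in\mathcal X$, pays $c(x_t)$ and observes $f(x_t)$. It stops after an almost surely finite number $\tau\ge1$ of steps. Write
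$$f^*=\max_{\mathcal X}f,\qquad \Delta(x)=f^*-f(x),\qquad M_t=\max_{s\le t}f(x_s),\qquad M_0=-\infty .$$

**Definition 1** (Regret and Cost). A policy has $\mathrm{Reg}=\mathbb E[f^*-M_\tau]$ and $\mathrm{Cost}=\mathbb E\sum_{t\le\tau}c(x_t)$. We let $\mathrm{OPT}(\varepsilon)$ be the infimum of $\mathrm{Cost}$ over policies with $\mathrm{Reg}\le\varepsilon$.

Let $\mathbb P_t,\mathbb E_t$ denote conditioning on the history after $t$ evaluations. Under $\mathbb P_t$ the field is Gaussian, with the same law as if the evaluated points had been fixed in advance. Let $\mu_t(x)$ be the posterior mean of $f(x)$ and $\sigma_t(x)$ the posterior standard deviation of $Z(x)$.

**Definition 2** (Approximate Cost; Atsidakou et al. [2022]). The approximate cost of a threshold $g$ at $x$ is $e_t(x,g)=\mathbb E_t(f(x)-g)_+$.

If $\sigma_t(x)>0$, then $e_t(x,g)=\sigma_t(x)\,\Psi\big((g-\mu_t(x))/\sigma_t(x)\big)$, where $\Psi(z)=(2\pi)^{-1/2}\int_0^\infty se^{-(z+s)^2/2}ds$. The function $\Psi$ is decreasing, $\Psi(0)<1/2$, $\Psi(1)>1/13$, and
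$$\frac{e^{-z^2/2}}{C(1+z)^2}\le\Psi(z)\le e^{-z^2/2}\qquad(z\ge0).\tag{1}$$
The lower bound follows by restricting the integral to $s\le1/(1+z)$.

> **Algorithm 1: PBGI with parameter $\lambda>0$** [Xie et al., 2024, 2025]
>
> For $t=0,1,2,\dots$
> 1. For each $x$, let $\alpha_t(x)$ solve $e_t(x,\alpha_t(x))=\lambda c(x)$. Set $G_t=\max_x\alpha_t(x)$.
> 2. If $M_t\ge G_t$, stop.
> 3. Otherwise evaluate a maximizer $x_{t+1}$ of $\alpha_t$, breaking ties measurably.

Since $e_t(x,\cdot)$ is nonincreasing, the algorithm satisfies
$$\max_{x\in\mathcal X}e_t(x,G_t)\le\lambda,\qquad e_t(x_{t+1},G_t)\ge\lambda/\kappa.\tag{2}$$

**Remark.** Our upper bounds use only (2) and the stopping rule. They therefore also cover inexact indices whose approximate costs lie in $[\lambda/\kappa,\lambda]$.

**Notation.** A *cell* is a closed dyadic subcube $Q$ of $[0,1]^d$, and $|Q|$ is its side length. The letter $h$ always denotes a side length in $\{1,\frac12,\frac14,\dots\}$. A point $x\in\mathcal X$ is *$\delta$-optimal* if $\Delta(x)\le\delta$. We write $N(h,\delta)$ for the number of cells of side $h$ that contain a $\delta$-optimal point, and $N_g(h,\delta)$ for the same count for another function $g$. Passing to ancestors gives
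$$N(h,\delta)\le(h'/h)^dN(h',\delta)\qquad(h\le h').\tag{3}$$

Constants $C$ may change from line to line. They depend only on $d,\nu,K$ and on any parameter in their subscript. We set $L=\log(1/\lambda)$ and
$$a=\begin{cases}1+d/(2\nu),&\nu\le2,\\ d/(2\nu),&\nu>2.\end{cases}$$

## 3 Reduction to Counting Near-Optimal Cells

This section bounds the regret and the number of evaluations of PBGI through the counts $N(h,\delta)$.

**Theorem 3.1.** *Under Assumption 2.2, there are $C,b$ depending only on $d,\nu,K$, and $\lambda_0>0$ depending only on these and $\kappa$, such that for $\lambda\le\lambda_0$ Algorithm 1 satisfies*
$$\mathbb E\tau\le CL^a\qquad\text{and}\qquad\mathrm{Reg}\le C\lambda L^b .$$

Section 3.1 bounds the counts under the prior. Section 3.2 uses them to compare $G_t$ with $f^*$, and Section 3.3 completes the proof.

### 3.1 Near-Optimal Cells

For a smooth, compactly supported $\phi(x)=\int e^{i\langle\xi,x\rangle}\hat\phi(\xi)d\xi$, let $\|\phi\|^2=\int|\hat\phi|^2/S$ be its squared Cameron–Martin norm. The following lemma is proved in Appendix A.2.

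**Lemma 3.2.** *Let $F\ge0$ be a measurable functional.*

1. *$(\mathbb EF(f))^2\le e^{\|\phi\|^2}\,\mathbb EF(f+\phi)\,\mathbb EF(f-\phi)$.*
2. *If $F\le1$ and $0<\|\phi\|\le1$, then $\mathbb EF(f)\le e^2\,\mathbb EF(f-\phi)+e^{-1/(2\|\phi\|^2)}$.*
3. *For a fixed smooth, compactly supported $\psi$, we have $\|h^\nu\psi((\cdot-z)/h)\|\le C_\psi$ for all $z$ and $h$.*

We apply the first inequality with a bump on a near-optimal cell. Raising the cell forces the maximizer to lie nearby, while lowering it leaves it near-optimal. This yields a recursion across scales.

**Proposition 3.3.** *For every $h$:*

1. *$\mathbb E\,N(h,Rh^\nu)^p\le C_pR^{pd/\nu}$ for all integers $p\ge1$ and all $R\ge1$.*
2. *$\mathbb E\,N(h,\delta)\le C_\gamma(1+h^{-d}\delta^{d/\gamma})$ for all $\gamma>2$ and $\delta>0$.*

*Proof of part 1.* Let $H_p(h)=\mathbb E\,N(h,h^\nu)^p$, so $H_0=1$. Fix $h$ and set $\delta=h^\nu$. For each cell $Q$ of side $h$, take a bump $0\le\phi_Q\le2\delta$ that equals $2\delta$ on $Q$ and vanishes outside the concentric triple $3Q$. By Lemma 3.2(3) we can arrange $\|\phi_Q\|\le C$. Define
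$$F_Q(g)=\mathbf 1\{Q\text{ contains a $\delta$-optimal point of }g\}\,N_g(h,\delta)^{p-1}.$$
Then $H_p(h)=\sum_Q\mathbb EF_Q(f)$.

Every $\delta$-optimal point of $f\pm\phi_Q$ is $3\delta$-optimal for $f$. Hence
$$\sum_QF_Q(f+\phi_Q)\le N(h,3\delta)^p .$$
Suppose $x\in Q$ is $\delta$-optimal for $f-\phi_Q$. Then $f(y)\le f(x)-\delta$ for all $y\in\mathcal X\setminus3Q$, so $3Q$ contains every maximizer of $f$. At most $4^d$ cells have this property, and so
$$\sum_QF_Q(f-\phi_Q)\le4^dN(h,3\delta)^{p-1}.$$
Lemma 3.2(1) and Cauchy–Schwarz over $Q$ now give
$$H_p(h)^2\le C\;\mathbb EN(h,3\delta)^p\;\mathbb EN(h,3\delta)^{p-1}.$$

Fix a power of two $D$ with $D^\nu\ge3$. If $Dh>1$, then $H_p(h)\le D^{dp}$. Otherwise (3) gives
$$H_p(h)^2\le C_p\,H_p(Dh)\,H_{p-1}(Dh).$$
Induction from coarse to fine sides shows that $\sup H_p\le\max\{D^{dp},C_p\sup H_{p-1}\}$. Induction on $p$ then proves the case $R=1$.

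For general $R$, if $R^{1/\nu}h>1$ then $N(h,Rh^\nu)\le h^{-d}\le R^{d/\nu}$. Otherwise apply (3) with the least side $h'\ge R^{1/\nu}h$. ∎

Part 2 is proved in Appendix A.2.

### 3.2 Optimism of the Index

A threshold with small approximate costs need not bound $f$. The next proposition shows that it falls short by only $O(\lambda)$, with constant posterior probability.

**Proposition 3.4.** *Let $\lambda\le1/e$. There are random variables $V\ge1$ and $U\ge0$, determined by $f$ and $\lambda$, with the following properties.*

1. *$\mathbb EV^p\le C_p$ for all $p\ge1$, and $\mathbb EU\le CL^b$.*
2. *$\mathbb E\,N(h,VRh^\nu)\le CR^{d/\nu}$ for all $h$ and $R\ge1$.*
3. *After any history, every $G$ with $\max_xe_t(x,G)\le\lambda$ satisfies*
$$\mathbb P_t(f^*\le G+\lambda V)\ge0.85,\qquad\mathbb E_t(f^*-G)_+\le\lambda\,\mathbb E_tU .$$

To prove it, we group points by how far their posterior mean lies below $G$. Let $u_j=2^j\lambda$, and let $h_j$ be the largest side with $h_j^\nu\le u_j$. Set
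$$A_j=\{x\in\mathcal X:\mu_t(x)\ge G-u_j\},$$
and let $n_j$ be the number of cells of side $h_j$ that meet $A_j$. Suprema over empty sets are $-\infty$.

**Lemma 3.5.** *There is $b_0=b_0(d,\nu)$ such that, if $\max_xe_t(x,G)\le\lambda$ and $j\ge5$, the following hold.*

1. *The excess $T_j=(\sup_{A_j\setminus A_{j-1}}f-G)_+$ satisfies $\mathbb P_t(T_j>0)\le Cj^{b_0}2^{-j}n_j$ and $\mathbb E_tT_j\le Cj^{b_0}\lambda n_j$.*
2. *$\mathbb E_t(\sup_{A_j}f-G)_+\le Cu_j\sqrt{\log(2+n_j)}$.*
3. *With $\mathbb P_t$-probability at least $0.95$, at least $n_j/2$ cells of side $h_j$ contain a point of $\mathcal X$ where $f\ge G-27u_j$.*

Both statements are proved in Appendix A.3.

### 3.3 Proof of Theorem 3.1

The last ingredient converts a count of cells into a count of evaluations. Call a finite family of cells a *tree* if it is closed under taking parents.

**Lemma 3.6.** *There is $\Theta_0\ge e$, depending only on $d,\nu,K$, with the following property. Let $\mathcal T$ be a tree, let $\Theta\ge\Theta_0$, and let $y_i\in Q_i\in\mathcal T$ for $i\le n$ be deterministic points. If*
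$$\mathrm{Var}\big(Z(y_i)\mid Z(y_1),\dots,Z(y_{i-1})\big)\ge\Theta^2|Q_i|^{2\nu}\quad\text{for all }i,$$
*then $n\log\Theta\le C\,\#\mathcal T$.*

The proof is in Appendix A.4. Posterior variances depend only on the evaluated points, and they do not decrease when points are removed. The lemma therefore applies pathwise to any subsequence of the algorithm's evaluations.

*Proof of Theorem 3.1.* We take $\lambda$ small enough that $\kappa\le\log L$ and that $L$ exceeds any fixed constant needed below.

**Typical steps.** For a step $t\le\tau$, write $s_t=\sigma_{t-1}(x_t)$, $\mu=\mu_{t-1}(x_t)$ and $G=G_{t-1}$. Call the step *typical* if
$$f^*\le G+\lambda V\qquad\text{and}\qquad f(x_t)\ge\mu-2s_t .$$
By (2) and Proposition 3.4, this has conditional probability at least $0.8$. Summing over $t$ gives
$$\mathbb E\tau\le\tfrac54\,\mathbb E\,\#\{\text{typical steps}\},\qquad\mathrm{Cost}\le\tfrac54\,\mathbb E\sum_{t\text{ typical}}c(x_t).\tag{4}$$
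This does not presuppose that $\tau$ is finite.

If $G>\mu$, then (1) and (2) give $\lambda/\kappa\le s_te^{-(G-\mu)^2/(2s_t^2)}$. Since $s_t\le C$, we always have $G-\mu\le C\sqrt L\,s_t$. Every typical step thus satisfies
$$\Delta(x_t)\le\lambda V+C\sqrt L\,s_t.\tag{5}$$

**Steps with negligible variance.** Suppose a typical step has $s_t\le\lambda/(5\kappa)$. By (2), $\lambda/\kappa\le(\mu-G)_++s_t/2$. Hence $\mu\ge G+0.9\lambda/\kappa$ and $f(x_t)\ge G+\lambda/(2\kappa)$. Since $G>M_{t-1}$ and $G\ge f^*-\lambda V$, the values seen at such steps lie in $[f^*-\lambda V,f^*]$ and increase by at least $\lambda/(2\kappa)$ each time. There are at most $1+2\kappa V$ such steps, so at most $C\log L$ in expectation.

From now on we count only typical steps with $s_t>\lambda/(5\kappa)$. Assign to each a cell $Q_t\ni x_t$ of the largest side for which $\Theta_0|Q_t|^\nu\le s_t$. Then $s_t\le C|Q_t|^\nu$. The *tree of a set of steps* consists of their assigned cells and all ancestors. By Lemma 3.6, the number of steps in the set is at most $C$ times the size of its tree.

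**The case $\nu\le2$.** By (5), $\Delta(x_t)\le CV\sqrt L\,|Q_t|^\nu$. The tree therefore has at most $N(h,CV\sqrt L\,h^\nu)$ cells of side $h$. Only $O(L)$ sides occur. By Proposition 3.4(2), its expected size is at most $CL^{1+d/(2\nu)}$.

**The case $\nu>2$.** Set $\gamma=(\nu+2)/2$ and fix $\eta\in(0,1)$ with $(1-\eta)\nu/\gamma\ge1+3\eta$. The tree never has more than $C(\kappa/\lambda)^{d/\nu}$ cells. By the moment bounds, the event $V>\lambda^{-\eta/2}$ has probability at most $C\lambda^{2d/\nu}$, so it contributes at most $C$ expected steps. On its complement, we fix $\rho\in(0,1]$ and split the steps into three groups.

*(i) Steps with $s_t\le L^{-1/\eta}$.* Here $\sqrt L\le s_t^{-\eta/2}$, so (5) gives
$$\Delta(x_t)\le(5\kappa+C)s_t^{1-\eta/2}\le s_t^{1-\eta}.$$
Cover the range of $s_t$ by $O(\log L)$ intervals $[s^{1+\eta},s]$ with $s\le L^{-1/\eta}$. For one interval, let $h$ be the least side with $h^\gamma\ge s^{1-\eta}$. The corresponding points lie in $N(h,h^\gamma)$ cells of side $h$. With their ancestors, these form a tree of size at most $C\log(1/s)N(h,h^\gamma)$. Moreover,
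$$s_t/h^\nu\ge2^{-\nu}s^{-2\eta}\ge s^{-\eta}\ge\Theta_0 .$$
Lemma 3.6, applied to this tree with $\Theta=s^{-\eta}$, bounds the number of these steps by $CN(h,h^\gamma)$. By Proposition 3.3(2), group (i) has expected size at most $C\log L$.

For all remaining steps, $\lambda V\le\sqrt\lambda\le s_t$, so $\Delta(x_t)\le C\sqrt L\,s_t$.

*(ii) Remaining steps with $\Delta(x_t)\le\rho$.* Their tree uses $O(\log L)$ sides. By Proposition 3.3(2), its expected size is at most
$$C\log L+C\sum_hh^{-d}\min\{\rho,\sqrt L\,h^\nu\}^{d/\gamma}\le C\log L+CL^a\rho^{d/\gamma-d/\nu}.\tag{6}$$
The inequality holds because $\nu>\gamma$, so the summands decay geometrically on both sides of $h^\nu=\rho/\sqrt L$.

*(iii) Remaining steps with $\Delta(x_t)>\rho$.* Let $B$ be a cell meeting $\mathcal X$, and let $\Delta_B=\max\{\rho,\min_{B\cap\mathcal X}\Delta\}$. The steps of this group in $B$ have $s_t\ge\Delta_B/(C\sqrt L)$. Take the largest $h\le|B|$ for which $\Theta_0h^\nu$ is at most this lower bound. Apply Lemma 3.6 to the tree generated by all subcells of $B$ of side $h$. The number of these steps is at most
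$$C\big(1+\log(1/|B|)\big)+CL^a|B|^d\Delta_B^{-d/\nu}.\tag{7}$$

Taking $\rho=1$ and $B=[0,1]^d$, the three groups have total expected size at most $CL^a$. In both cases, (4) gives $\mathbb E\tau\le CL^a$.

**Regret.** Now $\tau$ is almost surely finite and $M_\tau\ge G_\tau$. By Proposition 3.4,
$$\mathrm{Reg}\le\sum_t\mathbb E\big[\mathbf 1\{\tau=t\}\,\mathbb E_t(f^*-G_t)_+\big]\le\lambda\,\mathbb EU\le C\lambda L^b.\qquad∎$$

## 4 Comparison with the Bayes-Optimal Policy

We now show that the number of evaluations in Theorem 3.1 is necessary. Throughout this section $\mathcal X=[0,1]^d$. The proofs are in Appendix A.5.

### 4.1 Number of Evaluations

A policy with small expected regret must inspect every cell that could plausibly hide the maximum. Let $z_Q$ be the center of $Q$.

**Lemma 4.1.** *There are $\theta,\omega,\varepsilon_0>0$, depending only on $d,\nu,K$, such that the following holds for $\varepsilon\le\varepsilon_0$. Call a cell $Q$ promising if*
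$$|Q|\ge\varepsilon^\omega\qquad\text{and}\qquad\Delta(z_Q)\le\theta\sqrt{\log(1/\varepsilon)}\,|Q|^\nu .$$
*With probability at least $1-2\varepsilon^{1/8}$, a policy with $\mathrm{Reg}\le\varepsilon$ evaluates a point in the interior of every promising cell.*

Covering the whole domain in this way takes order $\log^{d/(2\nu)}(1/\varepsilon)$ evaluations. For $\nu<2$, the same number is needed again at logarithmically many distances from the maximizer.

**Theorem 4.2.** *Let $m$ be constant and $\nu\ne2$. For all sufficiently small $\varepsilon$, every policy with $\mathrm{Reg}\le\varepsilon$ has*
$$\mathbb E\tau\ge C^{-1}\log^a(1/\varepsilon).$$
*For $\nu=2$, the bound holds with $a-1$ in place of $a$.*

Together, Theorems 3.1 and 4.2 cover both the budgeted and the penalized objective.

**Corollary 4.3.** *Let $m$ be constant and $\nu\neq2$, and let $\varepsilon$ and $\lambda$ be sufficiently small.*

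1. *PBGI with parameter $\varepsilon^2$ has $\mathrm{Reg}\le\varepsilon$ and $\mathrm{Cost}\le C\kappa\,\mathrm{OPT}(\varepsilon)$.*
2. *Every policy has $\mathrm{Reg}+\lambda\,\mathrm{Cost}\ge\lambda L^a/(C\kappa)$. For PBGI this objective is at most $C\lambda L^{\max\{a,b\}}$ with parameter $\lambda$, and at most $C\lambda L^a$ with parameter $\lambda^2$.*

### 4.2 Heterogeneous Costs

For smooth priors the factor $\kappa$ can be removed. Up to a constant and lower-order terms, PBGI samples each region no more densely than any accurate policy must.

**Theorem 4.4.** *Let $\nu>2$, let $m$ be any continuous mean, and put $\Gamma=\mathbb E\int_{\mathcal X}c(x)\Delta(x)^{-d/\nu}dx$. Then $0<\Gamma<\infty$, and*
$$\limsup_{\lambda\to0}\frac{\mathrm{Cost}(\mathrm{PBGI}_\lambda)}{\log^a(1/\lambda)}\le C\,\Gamma,\qquad\liminf_{\varepsilon\to0}\frac{\mathrm{OPT}(\varepsilon)}{\log^a(1/\varepsilon)}\ge\frac\Gamma C .$$
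*Hence, for small enough $\varepsilon$, PBGI with parameter $\varepsilon^2$ has regret at most $\varepsilon$ and cost at most $C\,\mathrm{OPT}(\varepsilon)$, with $C$ independent of $c$ and $m$.*

## 5 Conclusion and Further Directions

For noiseless Matérn priors with $\nu\ne2$, applying Pandora's rule to the posterior marginals loses only a constant factor in expected cost. The best expected regret at expected budget $n$ is $\exp(-\Theta(n^{1/a}))$, with a change of exponent at $\nu=2$.

We have not determined the exact rate at $\nu=2$, nor the dependence of the constants on dimension and length scale. For the penalized objective, running PBGI at the true price is shown to be optimal only up to a polylogarithmic factor. Noisy observations, hard budgets and the squared exponential kernel are natural next cases.

## References

- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
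- R. Astudillo, D. Jiang, M. Balandat, E. Bakshy and P. Frazier. Multi-step budgeted Bayesian optimization with unknown evaluation costs. *NeurIPS*, 2021.
- A. Atsidakou, C. Caramanis, E. Gergatsouli, O. Papadigenopoulos and C. Tzamos. Contextual Pandora's Box. arXiv:2205.13114, 2022.
- F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- J. Calvin. A lower bound on complexity of optimization on the Wiener space. *Theoretical Computer Science*, 2007.
- S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos and R. Zhang. Pandora's Box with correlations: learning and approximation. *FOCS*, 2020.
- N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
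- E. Gergatsouli and C. Tzamos. Weitzman's rule for Pandora's Box with correlations. *NeurIPS*, 2023.
- J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
- S. Grünewälder, J.-Y. Audibert, M. Opper and J. Shawe-Taylor. Regret bounds for Gaussian process bandit problems. *AISTATS*, 2010.
- M. Lifshits. *Lectures on Gaussian Processes*. Springer, 2012.
- G. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. *Communications in Mathematical Physics*, 1999.
- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
- Q. Xie, R. Astudillo, P. Frazier, Z. Scully and A. Terenin. Cost-aware Bayesian optimization via the Pandora's Box Gittins index. *NeurIPS*, 2024.
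- Q. Xie, L. Cai, A. Terenin, P. Frazier and Z. Scully. Cost-aware stopping for Bayesian optimization. arXiv preprint, 2025.

## A Appendix

### A.1 Gaussian Preliminaries

We use Kolmogorov's continuity theorem and three standard facts about continuous centered Gaussian processes [Lifshits, 2012].

- **Dudley's bound.** Suppose a process on a cube of side $h$ vanishes at some point and has increments of standard deviation at most $A(|x-y|/h)^\beta$. Then its expected supremum norm is at most $C_\beta A$.
- **Borell–TIS.** If all variances are at most $v^2$, the supremum norm exceeds its mean by more than $sv$ with probability at most $e^{-s^2/2}$.
- **Cameron–Martin.** There is $W\sim\mathcal N(0,\|\phi\|^2)$ with $\mathbb EF(f\pm\phi)=\mathbb E[F(f)e^{\pm W-\|\phi\|^2/2}]$ for all measurable $F\ge0$.

Put $q=\lfloor\nu\rfloor+2$, $r=q^d$ and $\beta=\min\{1,\nu/2\}$. For a cell $Q$ of side $h$, let $I_Qg=\sum_y\ell_yg(y)$ be tensor Lagrange interpolation on the regular grid of $r$ *nodes* $y\in Q$. On $Q$, each $\ell_y$ is bounded by $C$ and is $(C/h)$-Lipschitz. Let $\tilde Z=Z-\mathbb E_tZ$.

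**Lemma A.1.** *For $x\in Q$, $\mathrm{Var}(Z(x)-I_QZ(x))\le Ch^{2\nu}$. Moreover, there is a constant $C_1$ such that, after any history,*
$$Y_Q=\sup_{x\in Q}\frac{|\tilde Z(x)|}{\sigma_t(x)+C_1h^\nu}\quad\text{satisfies}\quad\mathbb P_t(Y_Q>s)\le C(1+s)^re^{-s^2/2}\quad(s\ge0).$$

*Proof.* Let $R_\xi$ be the interpolation error of $x\mapsto e^{i\langle\xi,x\rangle}$ on $Q$. If $h|\xi|\le1$, subtract the Taylor polynomial of degree $q-1$, which $I_Q$ reproduces. This shows that $R_\xi$ is $C(h|\xi|)^q/h$-Lipschitz. If $h|\xi|>1$, then $R_\xi$ is bounded by $C$ and is $C|\xi|$-Lipschitz. In both cases,
$$|R_\xi(x)-R_\xi(y)|\le C\min\{(h|\xi|)^q,(h|\xi|)^\beta\}\,(|x-y|/h)^\beta.\tag{8}$$
Integrate the square against $S(\xi)\le K|\xi|^{-2\nu-d}$. The integral converges because $\beta<\nu<q$. So the increments of $Z-I_QZ$ have standard deviation at most $Ch^\nu(|x-y|/h)^\beta$. This process vanishes at the nodes, which gives the first claim.

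Conditioning does not increase variances, so the same bounds hold for $\tilde Z-I_Q\tilde Z$. For $s\ge1$, Dudley's bound and Borell–TIS give $\sup_Q|\tilde Z-I_Q\tilde Z|\le Csh^\nu$, except with probability $e^{-s^2/2}$.

Write $I_Q\tilde Z(x)=\langle v(x),\zeta\rangle$ with $\zeta$ a standard Gaussian vector of dimension at most $r$. The standard deviation of this variable is $|v(x)|\le\sigma_t(x)+Ch^\nu$. Also $|\zeta|\le s$, except with probability $Cs^re^{-s^2/2}$. On the two good events, $|\tilde Z(x)|\le s(\sigma_t(x)+C_1h^\nu)$ throughout $Q$. For $s<1$ the claim holds by enlarging $C$. ∎

### A.2 Proofs from Section 3.1

*Proof of Lemma 3.2.* Cauchy–Schwarz gives $(\mathbb EF(f))^2\le\mathbb E[F(f)e^W]\,\mathbb E[F(f)e^{-W}]$, which is part 1 by Cameron–Martin. For part 2,
$$\mathbb EF(f-\phi)\ge e^{-3/2}\,\mathbb E[F(f)\mathbf 1\{W\le1\}]\ge e^{-3/2}\big(\mathbb EF(f)-e^{-1/(2\|\phi\|^2)}\big).$$
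For part 3, a change of variables bounds the squared norm by $K\int|\hat\psi(\xi)|^2(h^2+|\xi|^2)^{\nu+d/2}d\xi$, and $h\le1$. ∎

*Proof of Proposition 3.3(2).* We first show that $\mathbb EN(h,h^\gamma)\le C_\gamma$, for which we may assume $h$ is small. Fix a smooth, compactly supported $\chi$ equal to one on $[0,1]^d$. For a cell $Q$ of side $h$ and center $z_Q$, let
$$\phi_Q(y)=-h^{\gamma-2}|y-z_Q|^2\chi(y).$$
Then $\|\phi_Q\|\le Ch^{\gamma-2}\le1$. Let $F_Q(g)$ indicate that $Q$ contains an $h^\gamma$-optimal point of $g$.

Suppose $x\in Q$ is $h^\gamma$-optimal for $f-\phi_Q$, and let $y$ maximize $f$. Then
$$f(y)+h^{\gamma-2}|y-z_Q|^2\le f(x)+h^{\gamma-2}|x-z_Q|^2+h^\gamma,$$
so $|y-z_Q|^2\le(d+1)h^2$. Hence $\sum_QF_Q(f-\phi_Q)\le C$. Summing Lemma 3.2(2) over $Q$ gives
$$\mathbb EN(h,h^\gamma)\le C+h^{-d}\exp(-h^{4-2\gamma}/C)\le C_\gamma .$$
This covers $\delta\le h^\gamma$. For $h^\gamma<\delta\le1$, apply (3) with the least side $h'\ge\delta^{1/\gamma}$. For $\delta>1$, use $N(h,\delta)\le h^{-d}$. ∎

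### A.3 Proofs from Section 3.2

*Proof of Lemma 3.5.* We drop the subscript $t$ from $\mu$ and $\sigma$. By Jensen's inequality, $\mu\le G+\lambda$ everywhere. If $x\in A_j$ and $\sigma(x)\ge u_j$, then $\lambda\ge\sigma(x)\Psi(1)$. Hence $\sigma\le13u_j$ on $A_j$.

*Part 1.* The function $\Psi(z)/z$ decreases on $(0,\infty)$. Define $z_j$ by $\Psi(z_j)/z_j=2^{1-j}$. Since $j\ge5$, we have $z_j\ge1$. By (1),
$$z_j^2\le2j,\qquad e^{-z_j^2/2}\le Cj^{3/2}2^{-j}.$$
For $x\in A_j\setminus A_{j-1}$, let $g(x)=G-\mu(x)\in(u_j/2,u_j]$. If $\sigma(x)>0$, then $z=g(x)/\sigma(x)$ satisfies $\Psi(z)/z\le\lambda/g(x)\le2^{1-j}$. Thus $\sigma(x)\le g(x)/z_j$, which also holds when $\sigma(x)=0$.

Take the largest $h\le h_j$ with $C_1h^\nu\le u_j/(2z_j^3)$, and subdivide the $n_j$ cells into cells of side $h$. This produces at most $Cj^{3d/(2\nu)}n_j$ cells. Set $w_j=z_j/(1+z_j^{-2})$. Then $w_j\ge1/2$, $w_j^2\ge z_j^2-2$, and $\sigma(x)+C_1h^\nu\le g(x)/w_j$. If $x$ lies in the subcell $Q$, we get
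$$f(x)-G=\tilde Z(x)-g(x)\le g(x)(Y_Q/w_j-1)\le2u_j(Y_Q-w_j)_+ .$$
By Lemma A.1, both $\mathbb P_t(Y_Q>w_j)$ and $\mathbb E_t(Y_Q-w_j)_+$ are at most
$$C(1+w_j)^re^{-w_j^2/2}\le Cj^{(r+3)/2}2^{-j}.$$
Summing over the subcells proves both bounds.

*Part 2.* On $A_j$ we have $f-G\le\lambda+(13+C_1)u_j\max_QY_Q$, where $Q$ ranges over the $n_j$ cells. Lemma A.1 and a union bound give $\mathbb E_t\max_QY_Q\le C\sqrt{\log(2+n_j)}$.

*Part 3.* Choose a point of $A_j$ in each of the $n_j$ cells. Each satisfies $f\ge\mu-2\sigma\ge G-27u_j$, except with probability at most $0.025$. By Markov's inequality, more than half of them fail with probability at most $0.05$. ∎

*Proof of Proposition 3.4.* With the constant of Lemma 3.5(1), fix $j_0\ge5$ such that $\sum_{j>j_0}Cj^{b_0}2^{-j/2}\le0.05$.

**Optimism.** Given the history and $G$, let $J$ be the largest $j>j_0$ with $n_j>2^{j/2}$, or $J=j_0$ if there is none. It is finite because $n_j\le1$ for large $j$. For a suitable constant $C_2\ge1$, each of the following events has posterior probability at least $0.95$.

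- We have $f\le G$ outside $A_J$. This follows from Lemma 3.5(1), summed over $j>J$.
- We have $f\le G+C_2Ju_J$ on $A_{J+1}$. This follows from Lemma 3.5(2), the bound $n_{J+1}\le2^{(J+1)/2}$ and Markov's inequality.
- The event of Lemma 3.5(3) holds for $j=J$.

On their intersection, $f^*\le G+C_2Ju_J$. If moreover $J>j_0$, the event $\mathcal E_J$ occurs, where
$$\mathcal E_j=\big\{N\big(h_j,(C_2+27)ju_j\big)\ge2^{j/2-1}\big\}.$$
These events do not refer to the history. Let $J^*$ be the largest $j>j_0$ for which $\mathcal E_j$ occurs, or $j_0$ if there is none. Define $V=C_2J^*2^{J^*}$. On the intersection above, $J^*\ge J$. Hence $\mathbb P_t(f^*\le G+\lambda V)\ge0.85$.

**Moments.** Let $j>j_0$. If $h_j=1$, then $\mathcal E_j$ is empty. Otherwise $u_j<2^\nu h_j^\nu$, and Proposition 3.3(1) gives
$$\mathbb P(\mathcal E_j)\le C_p\,j^{pd/\nu}2^{-pj/2}\quad\text{for every }p.$$
So all moments of $V$ are bounded by constants. By Cauchy–Schwarz and Proposition 3.3(1),
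$$\mathbb EN(h,VRh^\nu)\le\sum_{i\ge1}\big(\mathbb EN(h,2^iRh^\nu)^2\big)^{1/2}\,\mathbb P(V\ge2^{i-1})^{1/2}\le CR^{d/\nu}.$$
This is part 2.

**Expected excess.** Let $j_1\le CL$ be the least $j\ge5$ with $u_j\ge L$. Outside $A_{j_1}$ we have $f-G\le CY_{[0,1]^d}-L$. By Lemma A.1, the positive part of this has posterior mean at most $Ce^{-L^2/C}\le C\lambda$. Applying Lemma 3.5(2) to $A_5$ and Lemma 3.5(1) to the other layers gives
$$\mathbb E_t(f^*-G)_+\le C\lambda\Big(1+\sum_{j=5}^{j_1}j^{b_0}n_j\Big).$$
By Lemma 3.5(3) and optimism, $N(h_j,28Vu_j)\ge n_j/2$ with posterior probability at least $0.8$. Hence $n_j\le3\,\mathbb E_tN(h_j,28Vu_j)$. We may therefore take
$$U=C\Big(1+\sum_{j=5}^{j_1}j^{b_0}N(h_j,28Vu_j)\Big).$$
Each count here has expectation at most $C$, by part 2 if $h_j<1$ and trivially if $h_j=1$. Thus $\mathbb EU\le CL^{b}$ with $b=b_0+1$. ∎

### A.4 Proofs from Section 3.3

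*Proof of Lemma 3.6.* Using independent standard Gaussians $\zeta_i$ and $\zeta_{Q,y}$, define
$$X_i=\frac{Z(y_i)}{|Q_i|^\nu}+\zeta_i,\qquad X_{Q,y}=\frac{Z(y)}{|Q|^\nu}+\zeta_{Q,y},$$
for $i\le n$, $Q\in\mathcal T$ and $y$ a node of $Q$. Let $\Sigma$ be the covariance matrix of all these variables. Its determinant is the product of the successive conditional variances, in any order.

First list $X_1,\dots,X_n$ before the other variables. Each $X_i$ has conditional variance at least $\Theta^2$, and each other variable at least $1$. Thus $\det\Sigma\ge\Theta^{2n}$.

Next list the node variables first, with parents before children. For $x\in Q$, Lemma A.1 gives
$$\mathrm{Var}\Big(Z(x)-|Q|^\nu\sum_y\ell_y(x)X_{Q,y}\Big)\le C|Q|^{2\nu}.$$
So the variables of a cell predict those of its children with bounded error variance, and the variables of $Q_i$ do the same for $X_i$. The root variables have bounded variance. Hence $\det\Sigma\le\Theta_0^{\,r\#\mathcal T+n}$ for a constant $\Theta_0\ge e$.

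For $\Theta\ge\Theta_0$, the two bounds give $\Theta^n\le\Theta_0^{\,r\#\mathcal T}$. ∎

### A.5 Proofs from Section 4

In this subsection $\Lambda=\log(1/\varepsilon)$.

*Proof of Lemma 4.1.* Let $\omega=1/(8(d+\nu))$. Fix a cell $Q$ of side $h\ge\varepsilon^\omega$ and put $\delta=\theta\sqrt\Lambda\,h^\nu$. Take a bump $\phi$ supported in the interior of $Q$ with $\phi(z_Q)=2\delta$. By Lemma 3.2(3) we can arrange $\|\phi\|^2\le C\theta^2\Lambda$, and we choose $\theta$ to make this at most $\Lambda/4$. For small $\varepsilon$ we have $\delta\ge\varepsilon^{1/4}$.

Let $F(g)$ be the probability, over the policy's randomness, that $Q$ is promising for $g$ and the policy, run on $g$, stops without evaluating in the interior of $Q$. If this happens for $g=f-\phi$, the run on $f$ with the same randomness is identical. Its regret is at least $g(z_Q)+2\delta-\max g\ge\delta$. By Markov's inequality, $\mathbb EF(f-\phi)\le\varepsilon/\delta$. Since $F\le1$, Lemma 3.2(1) gives
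$$(\mathbb EF(f))^2\le\varepsilon^{-1/4}\cdot\varepsilon/\delta\le\varepsilon^{1/2}.$$
There are at most $2\varepsilon^{-1/8}$ cells of side at least $\varepsilon^\omega$, and a union bound finishes the proof. ∎

Let $\mathcal G$ denote the event of Lemma 4.1. On $\mathcal G$, promising cells with disjoint interiors require distinct evaluations.

*Proof of Theorem 4.2.* With probability at least $1/2$, $\max_{\mathcal X}|Z|\le C_3$ for a constant $C_3$. On this event all cells of side $h$ are promising, where $h$ is the least side with $\theta\sqrt\Lambda\,h^\nu\ge2C_3$. Thus $\mathbb E\tau\ge\Lambda^{d/(2\nu)}/C$, which settles $\nu\ge2$.

Now let $\nu<2$ and $n=\lfloor\omega\Lambda\rfloor$.

**A near-optimal interior grid point.** Take a fixed bump $\phi$ of height $3C_3$ supported in $[1/3,2/3]^d$. Apply Lemma 3.2(1) to the indicator of $\max_{\mathcal X}|Z|\le C_3$. It shows that $\max_{\mathcal X}|Z-\phi|\le C_3$ with probability at least $p_0=e^{-\|\phi\|^2}/4$. On that event the maximizers lie in $[1/3,2/3]^d$.

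Since $\int|\xi|^{2\beta}S(\xi)d\xi\le C$, we have $\mathbb E(Z(x)-Z(y))^2\le C|x-y|^{2\beta}$. By Kolmogorov's theorem, the $(\beta/2)$-Hölder seminorm of $Z$ on the cube has mean at most $C$. Fix a grid of mesh $2^{-Dn}$, with $D$ a large constant. With probability $p_0-o(1)$, it contains a point $x\in[1/4,3/4]^d$ with $\Delta(x)\le2^{-n\nu}$.

**Second differences.** For any $x$, define
$$O_k(x)=2^{k\nu}\sup_{|y|_\infty\le2^{-k}}|Z(x+y)+Z(x-y)-2Z(x)| .$$
The function $y\mapsto2\cos\langle\xi,y\rangle-2$ vanishes at zero. On $|y|_\infty\le h=2^{-k}$ it satisfies (8) with $2$ in place of $q$. Since $\nu<2$, the argument of Lemma A.1 gives $\mathbb EO_k(x)\le C$.

The sum $\sum_{k=1}^nO_k(x)$ is the supremum norm of a Gaussian process, indexed by a sign and a vector $y_k$ for each $k$. Again because $\nu<2$,
$$\sum_{k=1}^n2^{k\nu}\min\{1,4^{-k}|\xi|^2\}\le C\min\{|\xi|,2^n\}^\nu .$$
The variances of this process are therefore at most $C\int\min\{|\xi|,2^n\}^{2\nu}S(\xi)d\xi\le Cn$. Apply Borell–TIS and a union bound over the $e^{O(n)}$ grid points. For a large constant $C_4$, with probability $1-o(1)$ every grid point satisfies $\sum_{k=1}^nO_k(x)\le C_4n$.

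**Counting.** Suppose both events and $\mathcal G$ hold, and let $x$ be the near-optimal grid point. At least $n/2-1$ indices $k\in\{2,\dots,n\}$ have $O_k(x)\le2C_4$. For such $k$ and $|y|_\infty\le2^{-k}$, both $x\pm y$ lie in the cube, and
$$\Delta(x+y)\le\Delta(x+y)+\Delta(x-y)\le2\Delta(x)+2^{-k\nu}O_k(x)\le(2+2C_4)2^{-k\nu}.$$
Let $h$ be the least side with $\theta\sqrt\Lambda\,h^\nu\ge(2+2C_4)2^{-k\nu}$. It is of order $2^{-k}\Lambda^{-1/(2\nu)}$. Since $2^{-n}\ge\varepsilon^{\omega\log2}$, we have $h\ge\varepsilon^\omega$ for small $\varepsilon$.

The annulus $\{z:2^{-k-1}\le|z-x|_\infty\le2^{-k}\}$ thus contains at least $\Lambda^{d/(2\nu)}/C$ promising cells of side $h$. Different annuli have disjoint interiors. Hence $\tau\ge\Lambda^{1+d/(2\nu)}/C$ with probability $p_0-o(1)$. ∎

*Proof of Corollary 4.3.* Every policy has $\mathbb E\tau/\kappa\le\mathrm{Cost}\le\mathbb E\tau$. Part 1 follows from Theorems 3.1 and 4.2, and the upper bounds in part 2 follow from Theorem 3.1. For the lower bound in part 2, either $\mathrm{Reg}>\sqrt\lambda\ge\lambda L^a$, or Theorem 4.2 applies with $\varepsilon=\sqrt\lambda$. ∎

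*Proof of Theorem 4.4.* Fix $\rho\in(0,1]$ and a side $h_0$, and let $B$ range over the cells of side $h_0$.

For the upper bound, use (4) and the proof of Theorem 3.1. Recall that $c\le1$. The typical steps outside groups (ii) and (iii) number $O(\log L)$ in expectation. By (6) and (7),
$$\limsup_{\lambda\to0}\frac{\mathrm{Cost}}{L^a}\le C\rho^{d/\gamma-d/\nu}+C\,\mathbb E\sum_Bh_0^d\,\big(\max_Bc\big)\,\Delta_B^{-d/\nu}.$$
The sum is at most $\rho^{-d/\nu}$. As $h_0\to0$, its expectation tends to $\mathbb E\int c\max\{\rho,\Delta\}^{-d/\nu}\le\Gamma$ by dominated convergence. Now let $\rho\to0$.

For the lower bound, take any policy with $\mathrm{Reg}\le\varepsilon$. Let $\mathcal H$ be the event $\max\Delta\le1/\rho$, and put $\bar\Delta_B=\rho+\max_B\Delta$. On $\mathcal H$ and for small $\varepsilon$, the least side $h$ with $\theta\sqrt\Lambda\,h^\nu\ge\bar\Delta_B$ lies in $[\varepsilon^\omega,h_0]$. All subcells of $B$ of that side are promising. Therefore
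$$\mathrm{Cost}\ge\frac{\Lambda^a}{C}\,\mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal H}\sum_Bh_0^d\,\big(\min_Bc\big)\,\bar\Delta_B^{-d/\nu}\Big].$$
The sum is at most $\rho^{-d/\nu}$, and $\mathbb P(\mathcal G)\ge1-2\varepsilon^{1/8}$ for every such policy. Let $\varepsilon\to0$, then $h_0\to0$ by dominated convergence, and finally $\rho\to0$ by monotone convergence. This gives the bound on $\mathrm{OPT}(\varepsilon)$.

Clearly $\Gamma>0$. It is finite because Theorem 3.1 gives $\mathrm{OPT}(\varepsilon)\le C\Lambda^a$. The final assertion follows from the two limits and the regret bound of Theorem 3.1. ∎
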